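# Local Minima of Shallow ReLU-like Neural Networks: A Short Proof of the Escape Neuron Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of a theorem of Wu, Şimşek and Ged on one-hidden-layer ReLU-like networks with the empirical squared loss. The theorem states that a directional stationary point without escape neurons is a local minimum, and that the converse holds for scalar outputs. The original proof expands the loss to fourth order along each direction in parameter space. We instead expand one square in output space, which bounds the change of the loss from below by a sum with one term per neuron. The sign of each term is then decided at the vertices of finitely many polytopes. The proof covers every width, output dimension and dataset, and computes no derivative beyond the first. We also show that the converse fails for two outputs.

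## 1 Introduction

To explain why training stalls at a stationary point, one needs to know whether the loss can still decrease nearby. For ReLU-like networks, the usual second-order test is of limited help. The loss need not be differentiable, and rescaling a neuron produces flat directions even where it is.

Wu et al. (2025, Theorem 4.2) found a test that involves only first-order data of individual neurons. They defined *escape neurons* (Definition 4.1) and showed that a stationary point without them is a local minimum. For scalar outputs, the test is exact. Their proof, however, passes through derivatives of orders two, three and four, including those that couple different neurons.

We show that none of these derivatives is needed. All interactions between neurons lie in a single nonnegative term, which can be discarded. What remains for each neuron is linear in its output weight and piecewise linear in its input weight. Local minimality then follows because finitely many strict inequalities survive a small perturbation.

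### 1.1 Related Work

**Stationary Points.** The theorem and the definitions in its statement come from Wu et al. (2025), whose proof is the only earlier one we know. Our simplification mainly concerns sufficiency. For necessity, we keep their descent direction and evaluate the loss along it exactly. In least-squares piecewise affine regression, every directional stationary point is a local minimum (see Cui and Pang, 2018; Li et al., 2020). That result covers networks with frozen output weights. It does not apply when both layers vary, since the outputs are then piecewise bilinear and saddle points occur.

**Convexity in the Outputs.** Linearizing the loss in the outputs, and judging a neuron by its correlation with the residuals, is a standard idea for convex neural networks and global optimality conditions (Bengio et al., 2006; Bach, 2017; Haeffele and Vidal, 2017). The same correlation governs early neuron alignment (Maennel et al., 2018). It also appears, directly or through its derivatives, in the study of neuron splitting (Fukumizu et al., 2019; Ding et al., 2026). We borrow this idea and apply it in a small neighborhood of each neuron.

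**Polyhedral Geometry.** Dividing the input weights according to their activation patterns underlies the convex reformulations of Pilanci and Ergen (2020) and Wang et al. (2022). The closest precedent for our vertex argument is Yun et al. (2019). For data in general position, they check first-order stationarity on the extreme rays of activation cones. They then pass the flat rays to a second-order test, which may leave local minimality undecided. We use a similar finite check, and observe that without escape neurons it remains valid when the output weights move.

### 1.2 Main Contribution

- We prove the escape neuron criterion at full strength from one identity and one sign check. The only outside fact used is that a bounded polyhedron is the convex hull of its finitely many vertices (Ziegler, 1995, Theorem 1.1 and Proposition 2.2).
- We exhibit a whole neighborhood on which the loss does not decrease. This supplies a uniformity that sign checks along individual rays do not give (Section 4.1.1).
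- We show that, with two outputs, a global minimum can contain an escape neuron, and that this happens on an open set of datasets.

## 2 Setup

**Network Architecture.** Let the finite sets $I$, $J$ and $K$ index the hidden neurons, the outputs and the samples. Neuron $i$ has an input weight $w_i\in\mathbb R^d$, where $d>1$, and an output weight $h_i\in\mathbb R^{|J|}$. With parameters $P=(w_i,h_i)_{i\in I}$, the output on the training input $x_k\in\mathbb R^d$ is

$$
\hat y_k(P)=\sum_{i\in I}\rho(w_i\cdot x_k)\,h_i,
\qquad
\rho(z)=\begin{cases}\alpha^+z,& z\ge 0,\\ \alpha^-z,& z<0.\end{cases}
$$

The slopes $\alpha^+$ and $\alpha^-$ are arbitrary real numbers.

**Loss Function.** For targets $y_k\in\mathbb R^{|J|}$, the loss is

$$
\mathcal L(P)=\frac12\sum_{k\in K}\|\hat y_k(P)-y_k\|^2 .
$$

We assume nothing about the data. Local minima are not required to be strict.

## 3 Stationary Points

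In this section, we fix a point $\bar P=(\bar w_i,\bar h_i)_{i\in I}$ and express its first-order data through a single function.

### 3.1 Deriving One-sided Directional Derivatives

Let $e_k=\hat y_k(\bar P)-y_k$ be the residuals at $\bar P$. They stay fixed when $P$ varies. Define the *residual correlation*

$$
g(w)=\sum_{k\in K}\rho(w\cdot x_k)\,e_k\ \in\mathbb R^{|J|},
$$

so that $\sum_k e_k\cdot\hat y_k(P)=\sum_i h_i\cdot g(w_i)$ for every $P$. Writing $\hat y_k(P)-y_k=e_k+\big(\hat y_k(P)-\hat y_k(\bar P)\big)$ and expanding the square gives

$$
\mathcal L(P)-\mathcal L(\bar P)
=\sum_{i\in I}\big(h_i\cdot g(w_i)-\bar h_i\cdot g(\bar w_i)\big)
+\frac12\sum_{k\in K}\|\hat y_k(P)-\hat y_k(\bar P)\|^2 .
\tag{1}
$$

**Definition 3.1.** A *tangential direction* of neuron $i$ is a unit vector $v$ with $v\cdot\bar w_i=0$. In particular, every unit vector qualifies if $\bar w_i=0$. For such a $v$, set

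$$
q_i(v)=\sum_{k\in K}\alpha_{ik}^{v}\,(v\cdot x_k)\,e_k\ \in\mathbb R^{|J|},
$$

where $\alpha^v_{ik}$ is $\alpha^+$, $\alpha^-$ or $0$ according to whether $(\bar w_i+tv)\cdot x_k$ is positive, negative or zero for all small $t>0$.

In the notation of Wu et al. (2025), the $j$-th coordinate of $q_i(v)$ is $\mathbf d_{ji}^{v}\cdot v$.

For each $i$, choose a closed cube $Q_i$ centered at $\bar w_i$, small enough that $w\cdot x_k$ has the sign of $\bar w_i\cdot x_k$ whenever $w\in Q_i$ and $\bar w_i\cdot x_k\neq0$.

**Lemma 3.2.** *Let $v$ be a tangential direction of neuron $i$. If $w=a\bar w_i+sv\in Q_i$ with $a\in\mathbb R$ and $s\ge0$, then*

$$
g(w)=a\,g(\bar w_i)+s\,q_i(v).
\tag{2}
$$

*Moreover, at $\bar P$, the gradient of $\mathcal L$ in $h_i$ is $g(\bar w_i)$, and its one-sided derivative in $w_i$ along $v$ is $\bar h_i\cdot q_i(v)$.*

We verify this in Appendix A.

### 3.2 Identifying Stationary Points

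The loss is a polynomial on an initial segment of every ray, so its one-sided directional derivatives exist.

**Definition 3.3.** The point $\bar P$ is *stationary* if the one-sided derivative of $\mathcal L$ at $\bar P$ is nonnegative in every direction.

By Lemma 3.2, a stationary point satisfies

$$
g(\bar w_i)=0
\qquad\text{and}\qquad
\bar h_i\cdot q_i(v)\ge0
\tag{3}
$$

for every neuron $i$ and each of its tangential directions $v$. We use stationarity only through (3). Wu et al. (2025) also define it by three coordinatewise conditions. The first and third of those are exactly (3), so our proof applies under either definition.

## 4 Main Results

We first state the criterion and explain its proof (Section 4.1). We then show that its restriction to scalar outputs cannot be dropped (Section 4.2).

### 4.1 Properties of Stationary Points

**Definition 4.1** (Wu et al., 2025). Neuron $i$ of a stationary point is an *escape neuron* if it has a tangential direction $v$ with $\bar h_i\cdot q_i(v)=0$ and $q_i(v)\ne0$.

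**Theorem 4.2** (Wu et al., 2025). *Every stationary point without escape neurons is a local minimum of $\mathcal L$. If $|J|=1$, a stationary point is a local minimum if and only if it has no escape neurons.*

**Remark 4.3.** The proof is in Appendix B, and its idea is as follows. By (1) and (3), the change of the loss is at least $\sum_i h_i\cdot g(w_i)$. If neuron $i$ is not an escape neuron, then $\bar h_i$ makes an acute angle with every nonzero value of $g$ on $Q_i$. All values of $g$ on $Q_i$ are convex combinations of finitely many of them. The angles therefore stay acute when $\bar h_i$ is perturbed.

The proof also recovers two statements that Wu et al. (2025) use to describe saddle escape.

**Corollary 4.4.** *Let $\bar P$ be a stationary point.*

1. *In some neighborhood of $\bar P$, every point of smaller loss differs from $\bar P$ in the parameters of an escape neuron.*
2. *If $|J|=1$ and $\bar P$ is not a local minimum, then $\mathcal L(\bar P+\delta\ell)-\mathcal L(\bar P)\sim C\delta^2$ as $\delta\to0^+$, for some unit vector $\ell$ and some $C<0$.*

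This is checked in Remark B.1. Theorem 4.2 also extends to every differentiable convex loss of the outputs (Remark B.2).

#### 4.1.1 Comparison with the Original Proof

The original proof of sufficiency (Wu et al., 2025, Appendix F.1) fixes a direction with zero first derivative and computes fifteen families of partial derivatives of orders two to four. It shows that the second directional derivative is nonnegative, that the third vanishes whenever the second does, and that the fourth is nonnegative. In our proof, the nonnegativity of the last term of (1) replaces all three computations.

Those sign conditions also need a further argument before they yield a local minimum. Peano's classical example $f(x,y)=(y-x^2)(y-2x^2)$ satisfies all of them at the origin, since

$$
f(ta,tb)=b^2t^2-3a^2b\,t^3+2a^4t^4 .
$$

Nevertheless, $f(x,\tfrac32x^2)=-x^4/4$. This issue does not arise in Appendix B, where the inequality is proved on a neighborhood directly.

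### 4.2 Local Minima with Escape Neurons

Wu et al. (2025) call a local minimum *type-2* if it contains an escape neuron. They leave the existence of such minima open and expect them to be rare. At width one, they occur on a nonempty open set of datasets.

**Proposition 4.5.** *Consider a ReLU network ($\alpha^+=1$, $\alpha^-=0$) with one hidden neuron and $d=|J|=|K|=2$. Suppose that $x_1,x_2$ are linearly independent, that $y_1,y_2$ are linearly independent, and that $y_1\cdot y_2>0$. Then $\mathcal L$ has a global minimum at which the neuron is an escape neuron.*

The proof, given in Appendix C, is an application of best rank-one approximation. It plays no role in the proof of Theorem 4.2.

## 5 Summary and Discussion

We have derived the escape neuron criterion from two properties of the problem. Convexity of the loss in the outputs separates the neurons. Piecewise linearity on a finite dataset reduces each neuron to finitely many inequalities. Together, they explain why first-order data can certify a local minimum of a piecewise quartic loss. For several outputs, Proposition 4.5 shows that the discarded square in (1) can prevent an escape neuron from lowering the loss. A full classification in that case must therefore retain this term.

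# Appendix

## A Proof of Lemma 3.2

For every $k\in K$, we have

$$
\rho(w\cdot x_k)=a\,\rho(\bar w_i\cdot x_k)+s\,\alpha^v_{ik}\,(v\cdot x_k).
$$

Indeed, if $\bar w_i\cdot x_k\neq0$, then $\rho$ multiplies both $w\cdot x_k$ and $\bar w_i\cdot x_k$ by $\alpha^v_{ik}$, by the choice of $Q_i$. If $\bar w_i\cdot x_k=0$, both sides equal $s\,\rho(v\cdot x_k)$. Multiplying by $e_k$ and summing gives (2).

The outputs are locally Lipschitz in $P$, so the last term of (1) is $O(\|P-\bar P\|^2)$. The first derivatives of $\mathcal L$ at $\bar P$ are therefore those of $\sum_i h_i\cdot g(w_i)$. In $h_i$, this gives $g(\bar w_i)$. In $w_i$ along $v$, it gives $\bar h_i\cdot q_i(v)$, by (2) with $a=1$. ∎

## B Proof of Theorem 4.2

### B.1 Proof of the Sufficiency

Let $\bar P$ be a stationary point without escape neurons. Since $g(\bar w_i)=0$ for all $i$, dropping the squares in (1) gives

$$
\mathcal L(P)-\mathcal L(\bar P)\ \ge\ \sum_{i\in I}h_i\cdot g(w_i).
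\tag{4}
$$

Fix $i$. By orthogonal decomposition, every $w\in Q_i$ has the form $a\bar w_i+sv$ with $s\ge0$ and $v$ tangential, and then $g(w)=s\,q_i(v)$ by (2). We have $\bar h_i\cdot q_i(v)\ge0$ by (3). Equality forces $q_i(v)=0$, because $i$ is not an escape neuron. Hence, for every $w\in Q_i$,

$$
g(w)=0\qquad\text{or}\qquad \bar h_i\cdot g(w)>0.
\tag{5}
$$

The cube $Q_i$ is the union of the finitely many polytopes

$$
\{w\in Q_i:\ \sigma_k\,(w\cdot x_k)\ge0\ \text{ for all }k\in K\},\qquad \sigma\in\{-1,1\}^K,
$$

and $g$ agrees with a linear map on each of them. Let $Z_i$ be the finite set of all their vertices, and put

$$
U_i=\{h\in\mathbb R^{|J|}:\ h\cdot g(z)>0\ \text{ for all }z\in Z_i\text{ with }g(z)\neq0\}.
$$

This set is open because $Z_i$ is finite, and it contains $\bar h_i$ by (5). For $h\in U_i$, the function $w\mapsto h\cdot g(w)$ is linear on each polytope and nonnegative at its vertices. It is therefore nonnegative on all of $Q_i$.

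Thus every term on the right of (4) is nonnegative on $\prod_{i\in I}(Q_i\times U_i)$. This is a neighborhood of $\bar P$, so $\bar P$ is a local minimum. ∎

### B.2 Proof of the Necessity

Let $|J|=1$, and let $i$ be an escape neuron of a stationary point $\bar P$, with direction $v$ as in Definition 4.1. The number $q=q_i(v)$ is nonzero and $\bar h_iq=0$, so $\bar h_i=0$. Put

$$
N(s)=\sum_{k\in K}\rho\big((\bar w_i+sv)\cdot x_k\big)^2,
$$

and choose $c>0$ with $cN(0)<2$. Let $P_s$ be obtained from $\bar P$ by setting $w_i=\bar w_i+sv$ and $h_i=-cqs$. For small $s>0$, we have $g(w_i)=sq$ by (2) and (3). Identity (1) then reads

$$
\mathcal L(P_s)-\mathcal L(\bar P)=-c\,q^2s^2\Big(1-\frac c2N(s)\Big).
\tag{6}
$$

Since $N$ is continuous, this is negative for all small $s>0$. Hence $\bar P$ is not a local minimum. ∎

**Remark B.1** (about Corollary 4.4). Inequality (4) holds at every stationary point. A neuron whose parameters are unchanged contributes $\bar h_i\cdot g(\bar w_i)=0$ to it, and Appendix B.1 treats each non-escape neuron separately. This proves the first claim. For the second, Theorem 4.2 provides an escape neuron, and the claim follows from (6) because $P_s-\bar P$ is $s$ times a fixed nonzero vector.

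**Remark B.2** (about convex losses). Let $\mathcal L(P)=\Phi\big((\hat y_k(P))_{k\in K}\big)$ with $\Phi$ convex and differentiable. Take $e_k$ to be the gradient of $\Phi$ in its $k$-th argument at the outputs of $\bar P$. Then (1) holds with its last term replaced by a nonnegative remainder that is little-$o$ of the change in the outputs. These two properties suffice for Appendices A and B.1.

For necessity, fix any small $s>0$ and set $w_i=\bar w_i+sv$ and $h_i=t$. The outputs change by $O(|t|)$, so the loss changes by $tsq+o(|t|)$. This is negative for small $t$ with $tq<0$.

## C Proof of Proposition 4.5

Let $X$ and $Y$ be the invertible $2\times2$ matrices with columns $x_k$ and $y_k$. All entries of $Y^\top Y$ are positive. By Perron's theorem, its largest eigenvalue $\lambda$ has a unit eigenvector $u$ with positive entries. Define $\bar w$ by $X^\top\bar w=u$, and put $\bar h=Yu$. Both preactivations are positive, so the matrix of outputs is $Yuu^\top$.

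By the theorem of Eckart and Young (1936), $Yuu^\top$ minimizes the Frobenius distance to $Y$ among matrices of rank at most one. Every one-neuron network has an output matrix of rank at most one. Hence $(\bar w,\bar h)$ is a global minimum, and in particular a stationary point.

The residuals are the columns of $E=Y(uu^\top-\mathrm{Id})$, and $q(v)=EX^\top v$ for any tangential direction $v$. Since

$$
\bar h^\top E=\lambda\,u^\top(uu^\top-\mathrm{Id})=0,
$$

we have $\bar h\cdot q(v)=0$. Since $X$ and $Y$ are invertible, the kernel of $EX^\top$ is the line spanned by $\bar w$, so $q(v)\neq0$. The neuron is therefore an escape neuron. ∎
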